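\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\numberwithin{equation}{section}

\def\bigO{\mathcal{O}}
\def\one{\mathbf{1}}

\title{How to share a cake unequally with a secret agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cake is to be shared between $n$ known agents and a secret agent who is entitled to a fraction $t$ of it. The secret agent answers no query: she only picks one option from a finite menu. We show that such a menu exists for all preferences exactly when $t$ is rational. For $t=p/q$ in lowest terms, the number of options needed is
$\big(1+o(1)\big)\big(\frac{1}{t(1-t)}+\frac{2\log q}{\log\log q}\big)$
as $q\to\infty$. With one known agent, we also find the order of this number when each option has at most $c\geq 3$ intervals. Finally, when the known agents have equal entitlements, we show that the deterministic query complexity of the problem is
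$\Theta\big(n\log n+\frac{n}{1-t}+\frac1t+\frac{\log q}{\log\log 2q}\big)$
for every $n$ and every rational $t$.
\end{abstract}

\maketitle

\section*{Introduction}
In ``Cut and Choose'' the chooser says nothing about her tastes until the two pieces are on the table. Ch\`eze \cite{Cheze} showed that this feature survives in larger groups. With $\bigO(n\log n)$ queries, $n$ agents can cut a cake into $n+1$ intervals so that, whichever interval a \emph{secret agent} takes, each of them still gets $1/(n+1)$ of the cake.

Suppose now that the secret agent is an heir who is owed $2/5$ of an estate. Picking one part of a partition no longer works, but picking from a list of overlapping pieces does. The other heir cuts four slices $A,B,C,D$, worth $\frac25,\frac15,\frac15,\frac15$ to him, and offers $A$, $B\cup C$, $B\cup D$ or $C\cup D$. If she values $A$ below $2/5$, then she values one of the three pairs above $2/5$. For a general entitlement, how long must such a menu be, and how many queries does it take to write it? This note answers both questions.\\

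The cake is $X=[0,1]$. A \emph{piece} is a finite union of intervals, and finite sets of points are ignored. There are $n\geq1$ \emph{known agents}. Agent $i$ has a non-atomic probability measure $\mu_i$ and an entitlement $w_i>0$. The secret agent has the entitlement $t=1-\sum_i w_i>0$. A \emph{menu} is a finite list of pieces, called \emph{options}. It is \emph{fair} when:
\begin{itemize}
\item[(F1)] for every non-atomic probability measure $\nu$, some option $S$ has $\nu(S)\geq t$;
\item[(F2)] for every option $S$, the set $X\setminus S$ can be divided into pieces $X_1,\ldots,X_n$ with $\mu_i(X_i)\geq w_i$ for all $i$.
\end{itemize}
For $1\leq c\leq\infty$, let $M_c(t)$ be the least $m$ such that, with one known agent, every measure $\mu_1$ admits a fair menu of at most $m$ options, each a union of at most $c$ intervals.

Algorithms are deterministic and work in the Robertson-Webb model \cite{RW,WS}, where a known agent can be asked:
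\begin{enumerate}
\item $eval_i(x,y)$, whose answer is $\mu_i([x,y])$;
\item $cut_i(x,\alpha)$, whose answer is the leftmost $y\geq x$ with $\mu_i([x,y])=\alpha$.
\end{enumerate}
An algorithm publishes a fair menu, is told which option was taken, and divides the rest as in (F2). We count the queries asked both before and after the choice. Logarithms are in base $2$.\\

Secret agents go back to Woodall's theorem on envy-free division \cite{Woodall}; see also \cite{Asada,MS,ABR}. In these works, as in \cite{Cheze}, the entitlements are equal.

Unequal entitlements have mostly been studied when everybody answers queries. Finite algorithms then exist for all real entitlements \cite{Barbanel}. Cseh and Fleiner \cite{CF} use $\bigO(n\log D)$ queries when the entitlements have common denominator $D$, and show that this is optimal for the worst entitlements. Doubly logarithmic lower bounds for every given ratio are due to Lohr \cite{Lohr} and to Brandl and Mackenzie \cite{BM}, who deduce that irrational entitlements admit no bounded algorithm.

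The closest earlier constructions that we know concern two agents and $t=p/q$. One can bend the cake into a circle, cut $q$ equal slices and offer the $q$ arcs made of $p$ slices; this appears as a matrix game in \cite{Ianovski}. The Ramsey partitions of McAvaney, Robertson and Webb \cite{MRW} also let one agent do all the cutting before the other one chooses. They come from Euclid's algorithm, and have $\Omega(\log q)$ slices for every ratio and $\Omega(q)$ slices for ratios such as $p/(2p+1)$.

Our first result gives the right number of options.

\begin{Thm}\label{thm:menu}
Let $0<t<1$.
\begin{enumerate}
\item $M_\infty(t)$ is finite if and only if $t$ is rational, and $M_1(t)$ is finite if and only if $1/t$ is an integer. For all $n$ and all positive $w_1,\ldots,w_n$ with sum $1-t$, the number of options needed for the worst measures $\mu_1,\ldots,\mu_n$ is exactly $M_\infty(t)$.
\item Let $t=p/q$ in lowest terms and $2\leq c\leq\infty$, with $c\geq3$ if $t>2/3$. Set $\gamma=\min(c,\log 2q)$. The ratio of $M_c(t)$ to
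$$\frac{1}{t(1-t)}+\frac{2\log q}{\log\gamma}$$
lies between two positive absolute constants. It tends to $1$ as $\gamma\to\infty$, uniformly in $p$, $q$ and $c$.
\end{enumerate}
\end{Thm}

Thus the entitlements $1/(n+1)$ of \cite{Cheze} are the only ones for which connected options can always be offered. With one known agent and a rational $t\in[1/3,2/3]$, options made of two intervals give a menu of length $\Theta(\log q)$, and arbitrary options give $(2+o(1))\log q/\log\log q$. We will see that in the last case the cutter needs no more slices than options.

Our second result settles the number of queries.

\begin{Thm}\label{thm:query}
Let $t=p/q\in(0,1)$ be in lowest terms, and let each of the $n\geq 1$ known agents have entitlement $(1-t)/n$. The worst-case number of queries of the best deterministic algorithm is
$$\Theta\Big(n\log n+\frac{n}{1-t}+\frac1t+\frac{\log q}{\log\log 2q}\Big),$$
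with absolute implied constants.
\end{Thm}

For $t=1/(n+1)$ this is the order $n\log n$ of \cite{Cheze}. In general the cost of the denominator $q$ is paid only once, and not once per agent as in the bound $\bigO(n\log(nq))$ given by \cite{CF}. Theorem~\ref{thm:query} puts no restriction on the number or the shape of the options.\\

We will see that $M_\infty(t)$ is the order of the smallest $0/1$ matrix game with value $t$. H{\aa}stad \cite{Hastad} and Alon and V\~u \cite{AV} used Hadamard matrices to build $\pm1$ and $0/1$ systems of order $N$ that force numbers of size $N^{(1/2-o(1))N}$, and we borrow from them the idea of using these matrices. Simulating large integers by $0/1$ gadgets is also a known idea: see \cite{AKV} for games, and the account in \cite{Jain} of Shitov's theorem on $0/1$ determinants. Here we must reach every prescribed fraction, with nonnegative strategies for both players, few intervals and the best constant.

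Section~\ref{sec:matrix} relates menus to matrices and proves the lower bound in Theorem~\ref{thm:menu}. Section~\ref{sec:short} constructs short menus, and Section~\ref{sec:dc} proves Theorem~\ref{thm:query}. We write $|S|$ for the length of $S$, $\{x\}$ for the fractional part of $x$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$.

\section{An unequal ``Cut and Choose'' algorithm}\label{sec:matrix}

The endpoints of the options of a menu cut $X$ into intervals of positive length, which we call \emph{cells}. Let $A$ be the $0/1$ matrix whose rows are the options and whose columns are the cells, from left to right. Condition (F1) says that the game $A$, in which the row player maximizes, has value at least $t$. By the minimax theorem, this means that some lottery on the options covers every cell with probability at least $t$.

A \emph{$t$-menu} is a fair menu for one known agent with the Lebesgue measure. In other words, it satisfies (F1) and its options have length at most $t$. Moving each interior endpoint $x$ to $cut_1(0,x)$ leaves $A$ unchanged and gives a fair menu for $\mu_1$. So only $t$-menus matter in the definition of $M_c(t)$.

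\begin{Lem}\label{lem:kernel}
The matrix of a $t$-menu has an invertible square submatrix $B$ for which there are probability vectors $x,y$ with
\begin{equation}\label{eq:kernel}
x^TB=t\one^T,\qquad By=t\one .
\end{equation}
The options that index the rows of $B$ form a $t$-menu. In particular, a $t$-menu with $N$ cells contains a $t$-menu with at most $N$ options.
\end{Lem}

\begin{proof}
The lengths of the cells form a strategy of the column player, so the value of $A$ is exactly $t$. By the theorem of Shapley and Snow \cite{SS}, a matrix game with value $t\neq0$ has an invertible square submatrix $B$ such that $t\one^TB^{-1}$ and $tB^{-1}\one$, completed by zeros, are optimal strategies.
\end{proof}

When $M_\infty(t)$ is finite, we fix such $B,x,y$ for a shortest $t$-menu. The order $N$ of $B$ is at most $M_\infty(t)$.\\

\noindent\textsf{Offer}\\
\textsf{Inputs:} An agent $i$, a piece $Y$, an entitlement $t$.\\
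\textsf{Outputs:} A random piece $S\subset Y$.
\begin{enumerate}
\item Cut $Y$ from left to right into $N$ slices of values $y_1\mu_i(Y),\ldots,y_N\mu_i(Y)$.
\item With probability $x_j$, return the union of the slices $l$ with $B_{jl}=1$.\\
\end{enumerate}

By \eqref{eq:kernel}, we always have $\mu_i(S)=t\mu_i(Y)$, and each point of $Y$ lies in $S$ with probability $t$. If $Y$ is an interval, at most $M_\infty(t)$ queries are used. The lottery only serves to prove (F1): what is published is the list of its possible outcomes.

\begin{proof}[Proof of Theorem~\ref{thm:menu}(1)]
If a $t$-menu exists, then $1/t=\one^TB^{-1}\one$ is rational. Conversely, the $q$ arcs described in the introduction form a $(p/q)$-menu.

If $1/t$ is an integer, then $1/t$ equal intervals form a $t$-menu. Otherwise, $X$ contains $r=\lceil 1/t\rceil$ small intervals at mutual distances larger than $t$. A measure giving $1/r$ to each of them gives at most $1/r<t$ to every interval of length at most $t$.

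If all the known agents have the Lebesgue measure, a fair menu is a $t$-menu, so $M_\infty(t)$ options are needed. For arbitrary measures we argue as in Fink's protocol \cite{Fink}. By \cite{Barbanel}, there is a partition of $X$ into pieces $Y_i$ with $\mu_i(Y_i)\geq w_i/(1-t)$. Run \textsf{Offer}$(i,Y_i,t)$ for all $i$ with the same random row, and take the union of the results. This gives $N$ options, covers each point with probability $t$, and leaves at least $w_i$ to agent $i$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:menu}(2)]
Apply Lemma~\ref{lem:kernel} to a $t$-menu whose options have at most $c$ intervals, and let $N$ be the order of $B$. Each row of $B$ has at most $c$ runs of consecutive ones.

The matrix $B'=\one\one^T-B$ satisfies \eqref{eq:kernel} with $1-t$ in place of $t$. It is invertible: if $B'v=0$, then multiplying by $x^T$ gives $\one^Tv=0$, hence $Bv=0$. We may therefore suppose that $t\leq1/2$ and that each row has at most $c+1$ runs. Set $\tau=1/t$, so that $1/(t(1-t))\leq\tau+2$.

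Since $q/p=\one^TB^{-1}\one$, the integer $p$ divides $\det B$. Each column contains a one, so $y_l\leq t$ for all $l$, and $N\geq\tau$. Let $K\geq1$, and call a column \emph{light} if it has at most $K$ ones. As $\one^TBy=Nt$, the other columns have total $y$-weight at most $Nt/K$. Hence at least $\tau-N/K$ columns are light.

A minor of $B$ of order $r$ has absolute value at most $\min(N,2c+2)^{r/2}$. This follows from Hadamard's inequality, applied either directly or after replacing each column but the first by its difference with the previous one. Indeed, this operation leaves at most $2c+2$ nonzero entries in each row, all equal to $\pm1$. We expand $\det B$ along the light columns and use $q=p\tau\leq 2^Np$. This gives
$$q\leq(2K)^N\min(N,2c+2)^{(N-\tau+N/K)/2}.$$
Set $\Gamma=2\gamma+2$. We claim that
\begin{equation}\label{eq:lower}
\tau+\frac{2\log q}{\log\Gamma}\leq N\Big(1+\frac1K+\frac{2\log 2K}{\log\Gamma}\Big).
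\end{equation}
If $\min(N,2c+2)\leq\Gamma$, take logarithms in the previous inequality. Otherwise $\gamma=\log 2q$ and $N>2\log q$, and \eqref{eq:lower} follows from $\tau\leq N$.

The choice $K=1$ gives the lower bound up to a constant factor. The choice $K=\log\gamma$ gives it up to a factor that tends to $1$ as $\gamma\to\infty$.
\end{proof}

\section{Two constructions of short menus}\label{sec:short}

In both constructions all the options have the right length, and we call the difference between the value of an option for the secret agent and its length the \emph{gain} of the option. The options are grouped into closed walks around a circle, along which the gains telescope. If all the gains were negative, the secret measure would almost satisfy the linear relations of the next lemma, and this will give a contradiction.

\begin{Lem}\label{lem:digits}
Let $\lambda\geq2$ and $D\geq1$ be integers, and let $\varphi\in[0,1)$ be a rational number with denominator at most $\lambda^D$. There are integers $0\leq a_j,b_j<\lambda$ and numbers $\xi_0,\ldots,\xi_D\in[0,2]$ such that
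$$\xi_0=0,\qquad \lambda\xi_{j+1}=\xi_j+a_j+b_j\varphi\quad(0\leq j<D),\qquad \xi_D=\varphi .$$
Moreover, if real numbers $\alpha,v_0,\ldots,v_D$ satisfy $v_0=0$ and
$$|\lambda v_{j+1}-v_j-a_j\alpha-b_jv_D|\leq\lambda\varepsilon\quad(0\leq j<D),$$
then $|v_D-\varphi\alpha|\leq4\varepsilon$.
\end{Lem}

\begin{proof}
After multiplying the numerator and the denominator by a power of $2$, we have $\varphi=e/f$ with $\lambda^D/2<f\leq\lambda^D$. Write $e=\sum_{j<D} a_j\lambda^j$ and $\lambda^D-f=\sum_{j<D} b_j\lambda^j$ in base $\lambda$. The recurrence keeps $\xi_j$ in $[0,2]$ and gives $\xi_D=\lambda^{-D}(e+(\lambda^D-f)\varphi)=\varphi$. For the last claim, multiply the $j$-th expression by $\lambda^{j-D}$ and sum over $j$. We get $f\lambda^{-D}|v_D-\varphi\alpha|\leq2\varepsilon$.
\end{proof}

\begin{Prop}\label{prop:two}
If $t\in[1/3,2/3]$ has denominator at most $q$, then $M_2(t)=\bigO(\log q)$.
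\end{Prop}

\begin{proof}
Identify $0$ and $1$. From a position $z\in[0,1)$, and for $x\in[0,1/3]$, we allow the following moves.
\begin{center}
\begin{tabular}{llll}
move & condition & option & new position\\ \hline
plain & none & the arc from $z$ to $z+t$ & $\{z+t\}$\\
$+x$ & $x\leq z<x+1-t$ & $[0,x]\cup[z,z+t-x]$ & $z+t-x$\\
$-x$ & $1-t\leq z<1$ & $[x,z+t+x-1]\cup[z,1]$ & $z+t+x-1$
\end{tabular}
\end{center}
Each option has length $t$ and at most two intervals. The two conditions define arcs of lengths $1-t$ and $t$. The translates of either arc by $0,-t,-2t$ cover the circle, so any move becomes possible after at most two plain moves.

Given $\nu$, let $F(x)=\nu([0,x])-x$. This is a function on the circle. A move from $z$ to $z'$ has gain $F(z')-F(z)$, with an extra term $\pm F(x)$ for the move $\pm x$.

Set $\varphi=\{270\,t\}$, and consider a formal sum $\sum\pm x_i$ of at most $90$ terms, with $x_i\in[0,1/3]$, that is congruent to $\varphi$ modulo $1$. Start from $0$, make the moves $\pm x_i$, and use plain moves to reach a total of $270$ moves. This walk ends at $0$, so its total gain is $\sum\pm F(x_i)$.

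Apply Lemma~\ref{lem:digits} to $\varphi$ with $\lambda=2$ and $D=\lceil\log q\rceil$. Each of the $D+1$ formal sums
$$\tfrac16+\tfrac16+\tfrac16+\tfrac16+\tfrac16+\tfrac16,\qquad
\tfrac{\xi_{j+1}}6+\tfrac{\xi_{j+1}}6-\tfrac{\xi_j}6-\tfrac{a_j}6-\tfrac{b_j\varphi}6\quad(0\leq j<D)$$
is an integer. We take the walk given by six terms $+\varphi/6$. We also take the $2(D+1)$ walks obtained by adding to these six terms $14$ copies of one of the sums above, or $14$ copies of its opposite. The menu consists of the $\bigO(\log q)$ options of these walks.

Suppose that all its gains are negative for some $\nu$. The first walk shows that $g=-6F(\varphi/6)$ is positive. Set $\eta=g/14$, $\alpha=F(1/6)$ and $v_j=F(\xi_j/6)$. The other walks give
$$|6\alpha|<\eta,\qquad |2v_{j+1}-v_j-a_j\alpha-b_jv_D|<\eta .$$
By Lemma~\ref{lem:digits}, $|v_D|\leq2\eta+\eta/6$. Hence $14\eta=g=6|v_D|\leq13\eta$, a contradiction.
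\end{proof}

With more intervals, a Hadamard matrix lets us process a digit in a large base at the price of only two cells.

\begin{Prop}\label{prop:many}
If $t\in[1/3,2/3]$ has denominator at most $q$, and $\lambda\geq2$ is a power of $2$, then
$$M_{6\lambda}(t)\leq\Big(2+\bigO\Big(\frac1\lambda\Big)\Big)\frac{\log q}{\log\lambda}+\bigO(\lambda).$$
\end{Prop}

\begin{proof}
Set $k=4\lambda-1$ and $\sigma=2k$. Let $C$ be the $k\times k$ matrix indexed by the nonzero vectors of $\mathbb F_2^{\,2+\log\lambda}$, with entry $1$ where the scalar product is $1$, and $0$ elsewhere. It is symmetric, each row has $2\lambda$ ones, and two distinct rows have $\lambda$ ones in common. Thus
\begin{equation}\label{eq:design}
C^2=\lambda(I+\one\one^T).
\end{equation}
Let $L$ be the least integer such that $D=(k-1)L-1$ satisfies $\lambda^D\geq q$. Set
$$\omega=(L+1)(2\lambda+1)\sigma,\qquad \Lambda=4L+2\lambda+2\sigma+44,\qquad R=6\Lambda+9 .$$
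Write $3Rt=3a+b+\theta$, with $a=\lfloor Rt\rfloor$, $b$ equal to $0$, $1$ or $2$, and $0\leq\theta<1$. Apply Lemma~\ref{lem:digits} to $\varphi=\{\theta\omega\}$, whose denominator is at most $q$. We rescale the cake to $[0,3\omega]$, and we call $W=[0,\omega]$ the \emph{ruler}.\\

\emph{The ruler.} We cut $W$ into the following consecutive blocks of slices. Slices of length $0$ are allowed.
\begin{itemize}
\item First come $X_1,Y_1,\ldots,X_L,Y_L$, with $k$ slices each. The lengths $\xi_0,\ldots,\xi_D$ are distributed among the blocks $X_l$, with $k-1$ in each, and the last slice of $X_l$ brings its length to $\sigma$. The vector of lengths of $Y_l$ is $C$ times that of $X_l$, so $|Y_l|=2\lambda\sigma$.
\item Then come $2\lambda$ slices of length $\sigma$, called \emph{bars}.
\item The last block $Z$ consists of $\sigma$ intervals of length $1$, called \emph{units}. Each unit is cut into a \emph{head} of length $\varphi$ and a slice of length $1-\varphi$.
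\end{itemize}
The total length is $\omega$. We denote by $X_l[i]$ and $Y_l[i]$ the unions of the slices of $X_l$ and of $Y_l$ selected by the $i$-th row of $C$.

Write $\lfloor\theta\omega\rfloor=i_1(2\lambda+1)\sigma+i_2\sigma+i_3$ with $0\leq i_1\leq L$, $0\leq i_2\leq2\lambda$ and $0\leq i_3<\sigma$. Let $T$ be the union of the first $i_1$ pairs $X_l\cup Y_l$, the first $i_2$ bars, the first $i_3$ units and the next head. It has at most three intervals, and $|T|=\theta\omega$.

The following pairs of pieces are called \emph{tests}.
\begin{itemize}
\item[(a)] Each $X_l$, the block $Z$ and each bar, against each bar.
\item[(b)] Each $Y_l$ against the union of all the bars.
\item[(c)] Each unit against each unit, and each head against the slice $\xi_D$.
\item[(d)] For all $l$ and $i$, the union of $X_l[i]$ and of $Y_l$ without its $i$-th slice, against $Y_l$.
\item[(e)] For $0\leq j<D$, let $\xi_{j+1}$ be the $i$-th slice of $X_l$, and let $\xi_j$ lie in $X_{l'}$. Take the union of $Y_l[i]$, of $X_{l'}$ without the slice $\xi_j$, and of $Z$ without $a_j$ units and without the heads of $b_j$ other units. Test it against the first $\lambda+2$ bars.
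\end{itemize}
The two pieces of a test have the same length. For (e), this is because $|Y_l[i]|=\lambda\xi_{j+1}+\lambda\sigma$ by \eqref{eq:design}. At most five lengths occur, namely $\sigma$, $2\lambda\sigma$, $1$, $\varphi$ and $(\lambda+2)\sigma$. Each piece has at most $4\lambda+1$ intervals.\\

\emph{Claim.} Let $\delta$ be a non-atomic signed measure such that $|\delta(W)|\leq1$, and $|\delta(U)-\delta(U')|\leq1$ for every test $(U,U')$. Then $|\delta(T)|\leq\Lambda-1$.

To see this, set $\rho(S)=\delta(S)-\beta|S|$, where $\beta$ is chosen so that the union of the bars has $\rho$-value $0$. The inequalities for the tests also hold for $\rho$. Averaging (a) over the bars, and using (b), we get $|\rho(S)|\leq1$ when $S$ is a bar or one of the blocks $X_l$, $Y_l$, $Z$. Let $v_j$ be the $\rho$-value of the slice $\xi_j$, so that $v_0=0$. By (c), each unit has $\rho$-value in $[-2,2]$, and each head has $\rho$-value within $1$ of $v_D$.

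Let $u$ and $u'$ be the vectors of $\rho$-values of the slices of $X_l$ and $Y_l$. By (d), the entries of $u'-Cu$ lie in $[-1,1]$. So $\rho(Y_l[i])=(Cu')_i$ is within $2\lambda$ of $(C^2u)_i=\lambda u_i+\lambda\rho(X_l)$, and thus within $3\lambda$ of $\lambda u_i$. The first piece in (e) has $\rho$-value at most $\lambda+3$ in absolute value. Expanding this value gives
$$|\lambda v_{j+1}-v_j-b_jv_D|\leq(\lambda+3)+3\lambda+2+2a_j+b_j\leq10\lambda .$$
Lemma~\ref{lem:digits} with $\alpha=0$ yields $|v_D|\leq40$. Hence $|\rho(T)|\leq2L+2\lambda+2\sigma+41$. Finally $|\rho(W)|\leq2L+1$, so $|\beta|\omega\leq2L+2$. Since $|\delta(T)|\leq|\rho(T)|+|\beta|\omega$, the claim follows.\\

\emph{The menu.} Bend $[\omega,3\omega]$ into a circle. A list $U_1,\ldots,U_R$ of pieces of $W$ defines $R$ options of length $3t\omega$, as follows. Starting at $\omega$, lay down consecutive arcs of lengths $3t\omega-|U_j|\in[0,2\omega]$, and join the $j$-th arc to $U_j$.

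Let $\nu$ have total mass $3\omega$, and set $\delta(S)=\nu(S)-|S|$. The circle has $\delta$-value $-\delta(W)$. So if the arcs make exactly $a'$ turns, where $a'$ is an integer, then the total gain is $\sum_j\delta(U_j)-a'\delta(W)$.

The \emph{basic list} contains $T$ once, $W$ exactly $a+b$ times, and otherwise the empty set. Its arcs have total length $2a\omega$, so they make $a$ turns. Its total gain is
$$-g:=\delta(T)+b\,\delta(W).$$
As $2\Lambda+3\leq a+b\leq4\Lambda+8$, this list has at least $2\Lambda$ copies of $W$ and at least $2\Lambda$ copies of $\emptyset$. We modify it in two ways.
\begin{itemize}
\item Replace $2\Lambda$ copies of $\emptyset$ by $W$, or conversely. The arcs make $a\mp\Lambda$ turns, and the total gain is $-g\pm3\Lambda\delta(W)$.
\item For a test $(U,U')$, taken in either order, replace the first $\Lambda$ copies of $\emptyset$ by $U$ and the first $\Lambda$ copies of $W$ by $W\setminus U'$. The arcs make $a$ turns, and the total gain is $-g+\Lambda(\delta(U)-\delta(U'))$.
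\end{itemize}
The menu consists of the options of the basic list and of all the modified lists. Each has at most $4\lambda+4\leq6\lambda$ intervals.

Suppose that all the gains are negative. Then $g>0$, $|\delta(W)|<g/(3\Lambda)$, and $|\delta(U)-\delta(U')|<g/\Lambda$ for every test. The claim, applied to $\Lambda\delta/g$, gives
$$g\leq|\delta(T)|+2|\delta(W)|\leq\Big(\Lambda-1+\frac23\Big)\frac g\Lambda<g .$$
This contradiction proves (F1).

It remains to count the cells. The arcs of a list depend only on the lengths of its members, and the tests have at most five lengths. So at most $8$ sequences of arcs occur, and the number of cells is at most
$$2kL+2\lambda+2\sigma+8R=2kL+\bigO(L+\lambda).$$
As $(k-1)L\leq\log q/\log\lambda+k$, Lemma~\ref{lem:kernel} gives the result.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:menu}(2)]
We first reduce to $t\in[1/3,2/3]$.

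Consider a $t$-menu and a lottery that covers each point with probability at least $t$. The expected length of the option is at most $t$. So each point is covered with probability exactly $t$, and every option used has length $t$. Taking complements gives $M_{c+1}(1-t)\leq M_c(t)$.

If $t<1/3$, write $1/t=r+1/t'$, with $r$ an integer and $2\leq1/t'<3$. The denominator of $t'$ is at most $q$. Offer $r$ consecutive intervals of length $t$, and a rescaled $t'$-menu on the remaining interval, which has length $t/t'$. If $\nu$ gives less than $t$ to each of the $r$ intervals, then it gives more than $t/t'$ to the remaining one, and so at least $t$ to some option. Thus $M_c(t)\leq r+M_c(t')$.

In all cases there is therefore a $t'\in[1/3,2/3]$, with denominator at most $q$, such that
$$M_c(t)\leq\frac1{t(1-t)}+M_{\max(2,c-1)}(t').$$
For bounded $\gamma$ we conclude by Proposition~\ref{prop:two}. For large $\gamma$ we use Proposition~\ref{prop:many}, where $\lambda$ is the largest power of $2$ not exceeding $\gamma/(\log\gamma)^2$. Indeed, $6\lambda\leq c-1$, and as $\gamma\to\infty$ we have $\log\lambda\sim\log\gamma$ and $\lambda=o(\log q/\log\gamma)$.
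\end{proof}

\section{A weighted ``Divide and Conquer'' algorithm}\label{sec:dc}

In the proof of Theorem~\ref{thm:menu}(1), every known agent runs \textsf{Offer} with the fraction $t$. This is too expensive for Theorem~\ref{thm:query}. We now arrange that at most two agents deal with complicated fractions, while the others only meet denominators of size $\bigO(1/t)$.

Our subroutine uses the Even-Paz step \cite{EvenPaz} in the weighted form of \cite{CF}. As in \cite{Cheze}, the agent who makes the cut can be served on both sides of it.\\

\noindent\textsf{DC weighted}\\
\textsf{Inputs:} An interval $J=[a,b]$, an integer $P\geq1$, and agents with $\mu_i(J)\geq P$ and real demands $d_i>0$ of sum $\ell P$.\\
\textsf{Outputs:} A partition of $J$ into intervals $J_1,\ldots,J_P$, and numbers $x_{ij}\geq0$.
\begin{enumerate}
\item If $P=1$, return $J_1=J$ and $x_{i1}=d_i$.
\item Otherwise ask each agent $cut_i(a,\lfloor P/2\rfloor)$, and sort the agents by their marks. Cut $J$ at the mark of the first agent at whom the cumulated demand reaches $\ell\lfloor P/2\rfloor$.
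\item Send the earlier agents to the left and the later ones to the right. Split the demand of the cutter so that the left side receives exactly $\ell\lfloor P/2\rfloor$, and discard a zero demand.
\item Recurse with $\lfloor P/2\rfloor$ on the left and $\lceil P/2\rceil$ on the right. An agent has $x_{ij}=0$ on a side to which he is not sent.\\
\end{enumerate}

Both recursive calls satisfy the input condition, with the same $\ell$. By induction,
\begin{equation}\label{eq:flow}
\sum_jx_{ij}=d_i,\qquad\sum_ix_{ij}=\ell,\qquad x_{ij}>0\Rightarrow\mu_i(J_j)\geq1 .
\end{equation}
Each cut duplicates at most one agent. So with $n$ agents, fewer than $n+P$ numbers $x_{ij}$ are positive, and at most $n+2^r$ queries are asked at depth $r$. The total is $\bigO(n\log P+P)=\bigO(n\log n+P)$ queries.\\

\noindent\textsf{Unequal secret}\\
\textsf{Inputs:} An interval $[a,b]$, $n$ agents who give it positive value, and $t=p/q$.\\
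\textsf{Outputs:} The slices from which the menu is assembled.
\begin{enumerate}
\item Rescale the measures so that each agent values $[a,b]$ at $V=2n/(1-t)$. Each agent must then receive $2$. Set $P=\lceil V\rceil-2\geq 2n-1$ and $\sigma=V-P\in(1,2]$.
\item Ask each agent $cut_i(a,\sigma)$. Say that agent $1$ has the leftmost mark $m$. Set $Y=[a,m]$ and $J=[m,b]$, so that $\mu_1(Y)=\sigma$ and $\mu_i(J)\geq P$ for all $i$.
\item Set $G=\lceil2/t\rceil$. Let $s$ be $(1-t)\sigma$ rounded up or down to a multiple of $1/G$. For each of the at most two values of $s$:
\begin{enumerate}
\item run \textsf{Offer}$(1,Y,1-s/\sigma)$, which simply returns $Y$ if $s=0$;
\item run \textsf{DC weighted} on $J$ and $P$, with $d_1=2-s$ and $d_i=2$ for $i\geq2$;
\item if $s\notin\mathbb Z$, run \textsf{Offer}$(i,J_j,\{s\})$ whenever $x_{ij}>0$.\\
\end{enumerate}
\end{enumerate}

\begin{Lem}\label{lem:algo}
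\textsf{Unequal secret} yields a fair menu for the cake $[a,b]$ and the entitlements $(1-t)/n$. Set $H=2nt/(1-t)$, and suppose that
\begin{equation}\label{eq:good}
t\geq1/50,\quad\text{or}\quad H\leq1/2,\quad\text{or}\quad\|H\|\geq1/10 .
\end{equation}
Then the number of queries, including those of the final division, is at most of the order stated in Theorem~\ref{thm:query}.
\end{Lem}

\begin{proof}
Set $h=P-2n+s$. We have $|s-(1-t)\sigma|\leq t/2$ and $2n=(1-t)(P+\sigma)$. It follows that
\begin{equation}\label{eq:hole}
\frac{t\sigma}2\leq\sigma-s\leq\frac{5t}2,\qquad h=H-(\sigma-s)=tP+s-(1-t)\sigma\geq\frac{tP}2 .
\end{equation}
In particular $d_1>0$ and $h>0$.\\

\emph{The menu.} Fix $s$. Add the secret agent as agent $0$, with $d_0=h$ and $x_{0j}=h/P$. By \eqref{eq:flow}, the array $(x_{ij})$ belongs to the polytope defined by
$$z_{ij}\geq0,\qquad\sum_jz_{ij}=d_i,\qquad\sum_{i=0}^nz_{ij}=1,\qquad x_{ij}=0\Rightarrow z_{ij}=0 .$$
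So it is the mean of a random vertex $z$ of this polytope.

For a vertex $z$, join agent $i$ to $J_j$ when $0<z_{ij}<1$. This bipartite graph has no cycle, since we could add $\pm\varepsilon$ alternately along a cycle. Only the agents $0$ and $1$ can have degree one, because the sums at all the other nodes are integers. Hence the graph has no edge, or its edges form one path from agent $1$ to agent $0$. The values along this path are alternately $1-\{s\}$ and $\{s\}$, and the last one is $\{s\}$.

Thus each $J_j$ either goes entirely to one agent, or is shared between a known agent with share $1-\{s\}$, its \emph{cutter}, and one other agent with share $\{s\}$, its \emph{chooser}. Let $S$ be the union of:
\begin{itemize}
\item the output of \textsf{Offer} on $Y$;
\item the intervals $J_j$ with $z_{0j}=1$;
\item the output of the cutter's \textsf{Offer} on the interval whose chooser is agent $0$, if there is one.
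\end{itemize}
A point of $Y$ lies in $S$ with probability $1-s/\sigma$, and a point of $J$ with probability $h/P$. Now draw $s$ so that its mean is $(1-t)\sigma$. By \eqref{eq:hole}, both probabilities have mean $t$. So the finitely many possible values of $S$ satisfy (F1).

Suppose that an option is taken, and fix $s$ and $z$ that produce it. On each interval shared by two known agents, the chooser evaluates the slices of the cutter's \textsf{Offer} and takes his best outcome. The cutter of each shared interval keeps what is left of it. By \eqref{eq:flow}, agent $i$ receives at least $\sum_jz_{ij}\mu_i(J_j)\geq d_i$ from $J$. Agent $1$ also keeps a part of $Y$ of value $s$. Hence everybody gets at least $2$, which is (F2). This last phase costs no more than step (3c).\\

\emph{The queries.} As $P\leq2n/(1-t)$, steps (1), (2) and (3b) cost $\bigO(n\log n+n/(1-t))$.

Consider step (3a) with $s>0$. The fraction $1-s/\sigma$ is at least $t/2$, and its denominator is at most $2qG\leq4q^2$. Moreover $s/\sigma\geq1/8$: this follows from $G\leq4$ if $t\geq1/2$, and from $s/\sigma\geq1-3t/2$ otherwise. By Theorem~\ref{thm:menu}, the step costs $\bigO(1/t+\log q/\log\log2q)$.

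Step (3c) makes fewer than $n+P\leq2P$ calls to \textsf{Offer}. By Theorem~\ref{thm:menu}, each costs $\bigO(1/\|s\|+\log G)$. We have $\|s\|=\|h\|$, and we go through the cases of \eqref{eq:good} with the help of \eqref{eq:hole}.
\begin{itemize}
\item If $t\geq1/50$, then $\|s\|\geq1/G\geq1/100$.
\item If $H\leq1/2$, then $\|s\|=h\geq tP/2$.
\item If $t<1/50$ and $\|H\|\geq1/10$, then $\|s\|\geq1/10-5t/2\geq1/20$.
\end{itemize}
So $P/\|s\|\leq100P+2/t$. Finally, $P\log G\leq2P$ if $t\geq1/2$. If $t<1/2$, then $P\log G\leq4n\log G\leq4n\log n+4G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
\emph{Upper bound.} By Lemma~\ref{lem:algo}, we may suppose that $t<1/50$ and $H>1/2$. The points $x\in[1/10,1/2]$ with $\|H-x\|<1/10$ lie in one open interval of length $1/5$. So the other points of $[1/10,1/2]$ include a closed interval of length $1/10$, and hence a multiple $x=2n_1t/(1-t)$ of $2t/(1-t)$. We have $0<n_1<n$, $\|x\|\geq1/10$ and $\|H-x\|\geq1/10$.

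Ask each agent $cut_i(0,n_1/n)$, and cut at the $n_1$-th mark. The first $n_1$ agents value the left part at least $n_1/n$, and the others value the right part at least $(n-n_1)/n$. Both groups satisfy \eqref{eq:good}. Run \textsf{Unequal secret} on each part with its group, and offer all the unions of a left option and a right option. This menu is fair, and Lemma~\ref{lem:algo} bounds the number of queries.\\

\emph{Lower bound.} Answer all the queries according to the Lebesgue measure until the menu is published. Suppose that agent $i$ has then received $Q_i$ queries, and set $Q=\sum_iQ_i$.

The points occurring in the queries and their answers cut $X$ into at most $2Q+1$ intervals. For an option $S$, let $\widehat S$ be the union of those intervals that meet $S$ in positive length. There are measures with positive density that give each of the intervals its length, and give $S$ a value arbitrarily close to $|\widehat S|$. All the known agents could have such a measure without changing any answer, so (F2) forces $|\widehat S|\leq t$. Thus the pieces $\widehat S$ form a $t$-menu with at most $2Q+1$ cells, and $M_\infty(t)\leq2Q+1$ by Lemma~\ref{lem:kernel}. As $M_\infty(t)\geq2$, Theorem~\ref{thm:menu} gives
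$$Q=\Omega\Big(\frac1t+\frac{\log q}{\log\log2q}\Big).$$

Next, the queries to agent $i$ alone cut $X$ into $r\leq2Q_i+1$ intervals. In each of them, choose a subinterval that lies inside one cell of the menu. No option contains all these subintervals, since they might carry more than $1-w_i$ of the mass of $\mu_i$. So a secret agent who gives $1/r$ to each of them gets at most $1-1/r$. Hence $2Q_i+1\geq1/(1-t)>1$, and $Q\geq n/(3(1-t))$.

This also gives the term $n\log n$ when $1/(1-t)\geq\log n$. In the remaining case we use the theorem of Edmonds and Pruhs \cite{EP}: a deterministic algorithm that gives each of $n$ agents a piece, connected or not, of value at least $1/(Kn)$ needs $\Omega(n\log(n/K))$ queries. If the secret agent always takes the first option, our algorithm is of this kind with $K=1/(1-t)<\log n$. So it needs $\Omega(n\log n)$ queries.
\end{proof}

\end{document}
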